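# Testing an Untrusted Optimizer for the Max-Cut Problem with Random Weights

Claude

*Autonomous unpublished manuscript*

*Abstract:* We show that a program which claims to compute maximum cuts can be tested on random weights, with no independent means of solving the problem. Let $G$ be any graph, and let its edge weights be independent with a common even log-concave density, for example the Gaussian one. The program is a black box without memory. We give a randomized polynomial time procedure which merely compares answers of the program with each other, and which with high probability

1) accepts if, on every subgraph of $G$, the program errs on at most a certain inverse polynomial fraction of the weightings;
2) rejects, and exhibits a wrong answer, if the program errs on more than a fraction $\epsilon$ of the weightings of $G$.

It follows that on such random instances an optimality testing oracle can be used for optimization without being trusted. For complete graphs the density need not be even, so that nonnegative weights are covered. In that case we prove acceptance for programs that are always right.

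*Key words:* Max-cut, optimality test, program testing, spin glass, isoperimetric inequality.

## 1 Introduction

Let $G=(V,E)$ be a graph with $m\ge 1$ edges. A cut is the set $\partial S$ of edges having exactly one end in a set $S\subseteq V$. The Max-Cut Problem asks for a cut of maximum weight with respect to $w:E\to\mathbb R$. We admit negative weights. An edge $e$ of negative weight may be replaced by a path of two edges of weight $|w_e|$, so a program for nonnegative weights can treat these as well.

Hohmann and Kern [6] used an oracle that recognizes maximum cuts to improve suboptimal ones. Testing optimality and optimizing are now known to be polynomially equivalent for 0/1 problems in general [13]. These reductions take the oracle at its word, and we ask whether this is necessary. Suppose we are handed a program that claims to find maximum cuts, or to recognize them. Can we find out whether it usually does? A suboptimal answer is exposed by a better cut, but our only source of better cuts is the program itself.

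We will see that this source suffices if the weights are independent and have a common even log-concave density. The graph is arbitrary, so this includes the ground state problems of the Gaussian Sherrington–Kirkpatrick and Edwards–Anderson spin glasses. If a memoryless program misses the optimum with probability greater than $\epsilon$, then $O(m^3\epsilon^{-2}\log(m/\epsilon))$ calls on subgraphs of $G$ are likely to make it contradict itself. The closest earlier result, a tester for NP due to Mahmoody and Xiao [11], needs advice about the distribution of instances. Our test needs none.

The reason is geometric. The weightings for which a given cut is optimal form a convex set. If the program is right on a large part of this set and wrong on another large part, then these parts have a large common boundary, and along it the program contradicts itself. Since all cuts are alike under the symmetries of the problem, a consistent program is either almost always right or almost always wrong (Section 2). We exclude the second case by inserting the edges one at a time (Section 3). Section 4 treats untrusted optimality testing oracles. Section 5 treats nonnegative weights on complete graphs, as well as cliques and tours.

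## 2 A Zero-One Law for Consistent Programs

Let $p$ be a log-concave probability density on $\mathbb R$, scaled to have variance 1. Let $c$ be its mean and $I$ the interior of its support. Let $E$ be a set with at most $m$ elements, and let $\mu$ be the distribution on $I^E$ with independent coordinates of density $p$. A *problem* is a nonempty family $X$ of subsets of $E$, over which $w(x)=\sum_{e\in x}w_e$ is to be maximized. The optimum is unique for almost every $w$.

A *program* $P$ maps weightings to members of $X$. An infeasible output is replaced by a fixed feasible one. The program may use random bits, but it has no memory: different calls use independent randomness. Apart from measurability nothing else is assumed. Its *error* is

$$\mathrm{err}=\Pr[P(w)\text{ is not optimal for }w],\qquad w\sim\mu .$$

We charge one unit of time for a call, for an arithmetic operation on reals, and for a random draw, either uniform or from $p$ (possibly conditioned on an interval).

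We use two published facts.

**(F1)** One has $p\le 1$, and $\Pr[|w_e-c|>R]\le e^{1-R}$ for $R>1$. See [10, Section 5].

**(F2)** Let $\nu$ be a finite measure on $\mathbb R^d$ with a log-concave density whose support has diameter at most $D$. For every partition of $\mathbb R^d$ into measurable sets $A,B,M$,

$$\nu(M)\ge \frac{2\,\mathrm{dist}(A,B)}{D}\,\min\{\nu(A),\nu(B)\},$$

where distances are Euclidean. See [4, 9], or [8, Theorem 21].

The level sets $\{p>\lambda\}$ are intervals, and they are empty for $\lambda\ge1$. Intersecting an interval with its translate by $s>0$ shortens it by at most $s$. Integration over $\lambda$ gives

$$\int \min\{p(z),p(z+s)\}\,dz\ \ge\ 1-s. \tag{1}$$

Call $w$ *$s$-stable* if some $x\in X$ is the unique optimum for every $v$ with $\|v-w\|_\infty\le s$. The following is a form of the isolation lemma (cf. [1, 12]). The proof adapts the shifting argument of Ta-Shma [14].

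**Lemma 2.1:** For every problem $X$, a random $w\sim\mu$ is $s$-stable with probability at least $1-2ms$.

*Proof:* We may assume $s\le 1/2$. Let $N_x\subseteq\mathbb R^E$ be the set of weightings with unique optimum $x$. Let $\sigma_x$ be the vector which is $+1$ on $x$ and $-1$ elsewhere.

Suppose $z\in N_x$ and $\|v-(z+s\sigma_x)\|_\infty\le s$. Then $v\ge z$ on $x$ and $v\le z$ outside $x$, so $v\in N_x$. Hence the sets $N_x+s\sigma_x$ are disjoint and consist of $s$-stable points.

Put $q(z)=\min\{p(z-s),p(z+s)\}$. The sets $N_x$ cover $\mathbb R^E$ up to a null set, so (1) yields

$$\sum_x\mu(N_x+s\sigma_x)\ \ge\ \sum_x\int_{N_x}\prod_e q(z_e)\,dz\ =\ \Big(\int q\Big)^{|E|}\ \ge\ 1-2ms. \qquad\square$$

We call $X$ *homogeneous* if a finite group $H$ acts on $X$ and on $\mathbb R^E$ in such a way that:

- the action on $X$ is transitive;
- each $h\in H$ permutes the coordinates of $\mathbb R^E$ and, if $p$ is even, may also change some signs;
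- $(hw)(hx)-(hw)(hy)=w(x)-w(y)$ for all $w$ and all $x,y\in X$.

Thus $H$ preserves $\mu$, and $x$ is optimal for $w$ iff $hx$ is optimal for $hw$. In all our examples, elements of $H$ can be drawn uniformly and applied in polynomial time.

Let $X$ be homogeneous, let $0<\epsilon<1$, and put

$$s=\frac{\epsilon}{8m},\qquad R=1+\ln\frac{4m}{\epsilon},\qquad \delta=\frac{\epsilon^2}{192\,m^2R}. \tag{2}$$

The following procedure submits two neighbouring instances to $P$, each transformed by a random symmetry.

```
PROCEDURE PAIR
  Draw w from μ.
  FOR every e in E DO
      Draw u_e uniformly from [0,s).
      Let J_e be the interval of the grid u_e + sZ that contains w_e.
      Draw w'_e from p conditioned on J_e.
  Draw h and h' independently and uniformly from H.
  Let x := h^(-1) P(hw) and x' := h'^(-1) P(h'w').
  IF w(x') > w(x) or w'(x) > w'(x'), report a CONFLICT.
```

Clearly $\|w-w'\|_\infty\le s$. For fixed offsets $u$, the point $w'$ arises by resampling $w$ within its grid cell, so $w'\sim\mu$. A conflict exhibits a solution better than one that $P$ has returned. Hence the probability $\kappa$ of a conflict satisfies $\kappa\le 2\,\mathrm{err}$. We are going to prove a partial converse.

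For $w\in I^E$ define

$$r(w)=\frac1{|H|}\sum_{h\in H}\Pr[P(hw)\text{ is optimal for }hw],\qquad \varphi(w)=\mathbb E[\,r(w')\mid w\,].$$

Given $w$, these are the probabilities that $x$ is optimal for $w$ and that $x'$ is optimal for $w'$. The mean of $r$ is $1-\mathrm{err}$.

**Claim 1:** The function $\varphi$ is $H$-invariant, and $|\varphi(v)-\varphi(w)|\le\|v-w\|_1/s$.

*Proof:* The function $r$ is invariant by definition. Both $\mu$ and the distribution of the random grid are invariant under $H$, and hence so is $\varphi$.

Now use the same offsets for $v$ and $w$. With probability at least $1-\|v-w\|_1/s$ the two points lie in the same cell. In that case their resampled points have the same distribution. Since $0\le r\le 1$, the inequality follows. □

For $y\in X$ let $K_y$ be the set of $s$-stable $w\in I^E$ that have optimum $y$ and satisfy $|w_e-c|\le R$ for all $e$. Let $K$ be the union of these disjoint sets. By Lemma 2.1 and (F1),

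$$1-\mu(K)\ \le\ 2ms+me^{1-R}\ =\ \epsilon/2. \tag{3}$$

**Claim 2:** Given $w\in K$, a conflict has probability at least

$$r(w)(1-\varphi(w))+(1-r(w))\varphi(w).$$

*Proof:* Let $w\in K_y$. Then $y$ is the unique optimum for both $w$ and $w'$. If exactly one of $x,x'$ equals $y$, there is a conflict. Given $w$, the events $x=y$ and $x'=y$ are independent, with probabilities $r(w)$ and $\varphi(w)$. □

Split $K$ into

$$A=\{w\in K:\varphi(w)\ge 2/3\},\qquad B=\{w\in K:\varphi(w)\le 1/3\},\qquad M=K\setminus(A\cup B).$$

**Claim 3:** $\min\{\mu(A),\mu(B)\}\le 9mR\kappa/s$.

*Proof:* The set $K_y$ is the intersection of a box with translates of the convex cone $N_y$. So it is convex, and the restriction of $\mu$ to it has a log-concave density. Its diameter is at most $2R\sqrt m$.

By Claim 1, points of $A$ and $B$ have $\ell_1$-distance at least $s/3$, and thus Euclidean distance at least $s/(3\sqrt m)$. By (F2),

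$$\mu(M\cap K_y)\ \ge\ \frac{s}{3mR}\,\min\{\mu(A\cap K_y),\mu(B\cap K_y)\}.$$

We have $hK_y=K_{hy}$, and $A,B,M$ are $H$-invariant. By transitivity, none of the three measures in this inequality depends on $y$. Multiplying by $|X|$, we get

$$\min\{\mu(A),\mu(B)\}\le \frac{3mR}{s}\,\mu(M).$$

On $M$ the bound of Claim 2 is at least $1/3$. Hence $\mu(M)\le3\kappa$. □

The bound of Claim 2 is at least $(1-r)/3$ on $K\setminus B$, and at least $r/3$ on $K\setminus A$. Together with (3) this gives

$$\mathrm{err}\le \epsilon/2+\mu(B)+3\kappa,\qquad 1-\mathrm{err}\le \epsilon/2+\mu(A)+3\kappa .$$

By Claim 3, the smaller of the two right-hand sides is at most $\epsilon/2+12mR\kappa/s$. By (2), $12mR\delta/s=\epsilon/2$. We have obtained

**Proposition 2.2:** Let $X$ be homogeneous. If PAIR reports a conflict with probability at most $\delta$, then $\mathrm{err}\le\epsilon$ or $\mathrm{err}\ge1-\epsilon$. □

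## 3 A Test Based on the Zero-One Law

To exclude the second alternative, we connect the problem to a trivial one. A *$\rho$-chain* consists of homogeneous problems $X_0,\dots,X_t$ on ground sets $E_0\subseteq\dots\subseteq E_t$, where $|X_0|=1$ and $|E_t|\le m$, and of polynomial time maps $\iota_j:X_{j-1}\to X_j$ with the following property.

(∗) Let $w$ be a random weighting of $E_j$, and let $x$ be the optimum in $X_{j-1}$ for the restriction of $w$ to $E_{j-1}$. Then $\iota_j(x)$ is optimal for $w$ with probability at least $\rho$.

Let $P_j$ be a program for $X_j$, with error $\mathrm{err}_j$. Note that $\mathrm{err}_0=0$. Fix $0<\epsilon\le\rho/4$, take $s$ and $\delta$ from (2), and put $N=\lceil 3/\delta\rceil$.

```
PROCEDURE STEP(j)
  Draw a weighting w of E_j, and let v be its restriction to E_(j-1).
  IF ι_j(P_(j-1)(v)) is heavier under w than P_j(w), report a CONFLICT.

PROCEDURE TEST
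  FOR j = 1,...,t DO
      Run PAIR for X_j and P_j, N times.
      Run STEP(j), N times.
  REJECT if a conflict was reported, ELSE ACCEPT.
```

Let $\kappa_j$ and $\lambda_j$ be the probabilities of a conflict in one run of PAIR and of STEP at level $j$. A conflict in STEP exposes a wrong answer of $P_j$, so $\lambda_j\le\mathrm{err}_j$.

**Claim 4:** If $\mathrm{err}_{j-1}\le\epsilon$ and $\kappa_j,\lambda_j\le\delta$, then $\mathrm{err}_j\le\epsilon$.

*Proof:* With probability at least $\rho-\mathrm{err}_{j-1}$, the solution $\iota_j(P_{j-1}(v))$ is optimal for $w$. If in addition STEP reports no conflict, then $P_j(w)$ is optimal. Since $\delta\le\epsilon$,

$$1-\mathrm{err}_j\ \ge\ \rho-\epsilon-\delta\ \ge\ 2\epsilon .$$

So the second alternative in Proposition 2.2 is impossible. □

Thus the errors do not accumulate along the chain: the zero-one law restores the same bound $\epsilon$ at every level.

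Suppose that $\mathrm{err}_j>\epsilon$ for some $j$, and take the least such $j$. By Claim 4, $\kappa_j$ or $\lambda_j$ exceeds $\delta$. Then TEST accepts with probability at most $(1-\delta)^N\le e^{-3}<0.05$. On the other hand, $\kappa_j+\lambda_j\le3\,\mathrm{err}_j$ for every $j$. This proves

**Proposition 3.1:** For a $\rho$-chain and $0<\epsilon\le\rho/4$, TEST makes $4Nt=O(tm^2\epsilon^{-2}\log(m/\epsilon))$ calls. If some $\mathrm{err}_j$ exceeds $\epsilon$, it rejects with probability at least $0.95$. In any case it rejects with probability at most $3N\sum_j\mathrm{err}_j$, and every rejection exhibits a wrong answer. □

We return to Max-Cut, and assume that $p$ is even. Number the edges $e_1,\dots,e_m$. Let $E_j=\{e_1,\dots,e_j\}$ and $G_j=(V,E_j)$, and let $X_j$ be the family of cuts of $G_j$.

**Claim 5:** $X_0,\dots,X_m$ is a $\tfrac12$-chain.

*Proof:* The cuts of $G_j$ form a group $H$ under symmetric difference. A cut $D$ acts on cuts by $C\mapsto C\triangle D$, and on weightings by changing the signs on $D$. This is the usual switching operation. It is transitive on $X_j$, and

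$$(Dw)(C\triangle D)=w(C\setminus D)-w(D\setminus C)=w(C)-w(D).$$

So $X_j$ is homogeneous.

If $C$ is a cut of $G_{j-1}$, then $C$ or $C\cup\{e_j\}$ is a cut of $G_j$. Let $\iota_j(C)$ be the first of these that is one. Now let $C$ be optimal in $G_{j-1}$. No cut of $G_j$ is heavier than $w(C)+\max\{0,w_{e_j}\}$. The weight $w_{e_j}$ is symmetric and independent of $\iota_j(C)$. Hence $\iota_j(C)$ attains this bound with probability $1/2$. □

Since $N\le4/\delta$, Proposition 3.1 gives our main result.

**Theorem 3.2:** Let $G$ be any graph with $m$ edges, whose weights are independent with a common even log-concave density. Let $0<\epsilon\le1/8$, and let $P$ be any memoryless program for the Max-Cut Problem. Then TEST runs in time polynomial in the size of $G$ and $1/\epsilon$. It makes $O(m^3\epsilon^{-2}\log(m/\epsilon))$ calls, each on some $G_j$ with weights from the given distribution. Moreover:

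1) If $P$ errs on $G$ with probability greater than $\epsilon$, then TEST rejects with probability at least $0.95$.
2) If $P$ errs on each $G_j$ with probability at most $\delta/(240m)$, where $\delta$ is given by (2), then TEST accepts with probability at least $0.95$. A program that is always right is always accepted.
3) Every rejection comes with an instance and a cut heavier than the one $P$ returned for it. □

In particular, the expected optimum, which in physical terms is the mean ground state energy up to normalization, can be estimated by means of an untrusted program.

**Corollary 3.3:** Let $G$ and its weights be as in Theorem 3.2, and let $0<\eta\le1/2$. There is a procedure, polynomial in the size of $G$ and $1/\eta$, that either rejects $P$ or outputs a number. It never rejects a program that is always right. For every memoryless $P$, the probability that it outputs a number farther than $\eta$ from the expected weight of a maximum cut is at most $0.05$.

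*Proof:* Run TEST with $\epsilon=\eta^2/(4m^2)$. If it accepts, output the average of $w(P(w))$ over $\lceil80m^2/\eta^2\rceil$ new samples. By Theorem 3.2 it suffices to consider programs with error at most $\epsilon$ on $G$.

Both $|w(P(w))|$ and the loss against the optimum are at most $\|w\|_1$, and $\mathbb E\|w\|_1^2\le m^2$. By the Cauchy–Schwarz inequality, the expected loss is at most $m\sqrt\epsilon=\eta/2$. By Chebyshev's inequality, the average deviates from its mean by more than $\eta/2$ with probability at most $0.05$. □

## 4 An Untrusted Optimality Testing Oracle

We keep the graphs $G_j$ and the assumption that $p$ is even. Let $O$ be a deterministic oracle which, given $G_j$, a weighting and a cut, answers "optimal" or "suboptimal". Call a weighting of $G_j$ *bad* if $O$ answers wrongly for at least one cut. Say that $O$ is *$\gamma$-reliable* if, for every $j$, the bad weightings have probability at most $\gamma$.

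To apply Theorem 3.2 we have to turn $O$ into an optimizer. The procedures of [6] scale or delete many edges, so their queries may all be bad even if $\gamma$ is tiny. We retain their idea of locating the point where a cut ceases to be optimal and testing there which edges are sensitive. However, we change at most two weights at a time. In this section let $0<\epsilon\le1/8$ and

$$s=\frac{\epsilon}{24m^2},\qquad R=1+\ln\frac{4m}{\epsilon}.$$

In round $j$ we write $e=e_j$ and regard $w$ as a weighting of $G_j$. For $0\le i\le |w_e|/s$, let $w^{(i)}$ arise from $w$ by moving $w_e$ a distance $is$ towards zero.

```
PROCEDURE INSERT EDGES
  Let C be the empty cut. IF some |w_f| > R, output C and STOP.
  FOR j = 1,...,m DO
      e := e_j;  C := ι_j(C).
      IF O calls C suboptimal for w THEN
          By binary search, find the largest i such that
              O calls C suboptimal for w^(i).
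          Call f in E_(j-1) sensitive if O calls C optimal after the
              weight of f in w^(i) is raised by s (for f in C)
              or lowered by s (for f not in C).
          Let D consist of e and the sensitive edges.
          IF D is a cut of G_j, let C := C Δ D.
  Output C.
```

**Claim 6:** Suppose that round $j$ starts with a maximum cut of $G_{j-1}$ and makes no query at a bad weighting. Suppose also that $w$ is $s$-stable both for the family of cuts of $G_j$ containing $e$ and for the family of those avoiding $e$. Then the round ends with a maximum cut of $G_j$.

*Proof:* Let $C$ be the cut obtained after applying $\iota_j$. Whatever the weight of $e$, no cut that agrees with $C$ on $e$ is heavier than $C$. Let $C'$ be the best cut that differs from $C$ on $e$. By stability it exceeds all other such cuts by at least $s$. These differences do not depend on the weight of $e$.

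If $C$ is optimal, we are done. Otherwise $C'$ is optimal. Put $\tau=w(C\setminus\{e\})-w(C'\setminus\{e\})\ge0$. As $C'$ is heavier than $C$, the sign of $w_e$ favours $C'$, and

$$w^{(i)}(C')-w^{(i)}(C)=|w_e|-is-\tau .$$

For the largest $i$ that makes this positive, it lies in $(0,s]$. So $C'$ is the only cut heavier than $C$ under $w^{(i)}$.

The change made at $f$ lowers the advantage of a cut over $C$ by $s$ if the two cuts differ on $f$, and leaves it unchanged otherwise. Hence $f$ is sensitive iff $f\in C\triangle C'$. Thus $D=C\triangle C'$. □

**Claim 7:** If $O$ is $\gamma$-reliable, then round $j$ queries a bad weighting with probability at most $2m(2R\gamma/s+s)$.

*Proof:* For fixed $i$, the map $w\mapsto w^{(i)}$ translates the two halves of $\{|w_e|>is\}$ onto disjoint sets. It does not decrease the density, because $p$ is even and log-concave. So the probability that $w^{(i)}$ is defined and bad is at most $\gamma$.

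Let $F$ be the set of $w$ with $|w_e|\le R$ for which some $w^{(i)}$ is bad. Then $\mu(F)\le(R/s+1)\gamma\le2R\gamma/s$.

A bad query requires that $w$, or one of the $2(j-1)$ vectors obtained from $w$ by changing one weight in $E_{j-1}$ by $\pm s$, lies in $F$. By (1), each of these events has probability at most $\mu(F)+s$. □

By Lemma 2.1, the stability assumption of Claim 6 fails with probability at most $4ms$ in each round. So the output is wrong with probability at most

$$me^{1-R}+6m^2s+4m^2R\gamma/s\ =\ \epsilon/2+96\,m^4R\gamma/\epsilon .$$

The same bound holds for $G_j$ if we stop after round $j$. We have shown

**Proposition 4.1:** Let the weights be as in Theorem 3.2, and let $O$ be $\gamma$-reliable with $\gamma\le\epsilon^2/(192\,m^4R)$. Then INSERT EDGES finds a maximum cut of any given $G_j$ with probability at least $1-\epsilon$, using $O(m^2+m\log(1/\epsilon))$ calls. □

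**Corollary 4.2:** Let $G$, its random weights $w$, and $\epsilon$ be as in Theorem 3.2. There is an algorithm, polynomial in the size of $G$ and $1/\epsilon$, that either rejects the oracle or outputs a cut, with the following properties. Probabilities refer to $w$ and to the algorithm's own random choices.

1) For *every* deterministic oracle, the probability of outputting a cut that is not maximum is at most $\epsilon$.
2) An $(\epsilon/m)^{b}$-reliable oracle is rejected with probability at most $\epsilon$. Here $b$ is an absolute constant.

*Proof:* Let $N$ be the number of repetitions in TEST for accuracy $\epsilon$, and let $k=\lceil\ln(1/\epsilon)\rceil$. Let $P$ be INSERT EDGES with accuracy $\epsilon'=\epsilon/(3Nmk)$. Run TEST on $P$ independently $k$ times. If all runs accept, output $P(w)$.

If $P$ has error greater than $\epsilon$ on $G$, then all runs accept with probability at most $20^{-k}\le\epsilon$. Otherwise 1) is immediate.

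For $b$ large enough, an $(\epsilon/m)^b$-reliable oracle satisfies the assumption of Proposition 4.1 with $\epsilon'$ in place of $\epsilon$. By Proposition 3.1 it is then rejected with probability at most $3Nmk\epsilon'=\epsilon$. □

## 5 The Nonnegative Case

Now let $p$ be any log-concave density, for instance the exponential one, or the uniform one on an interval of $\mathbb R_+$. Switching no longer preserves $\mu$. On the complete graph $K_n$ with vertex set $[n]=\{1,\dots,n\}$, $n\ge3$, we can permute the vertices instead. The following observation supplies the chains.

**Lemma 5.1:** Let $X_j$ be homogeneous and $\iota_j$ injective. Suppose that, for each $w$, the difference $w(\iota_j(x))-w(x)$ does not depend on $x\in X_{j-1}$. Then (∗) holds with $\rho=|X_{j-1}|/|X_j|$.

*Proof:* By homogeneity the optimum is uniformly distributed on $X_j$. If it lies in the image of $\iota_j$, it is the image of the optimum in $X_{j-1}$. □

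The cuts of $K_n$ fall into several orbits, and we test each orbit separately. For $1\le k\le n/2$ and $k\le j\le n$ let

$$Y_{k,j}=\{\partial S:\ S\subseteq[j],\ |S|=k\},$$

where cuts are taken in $K_n$. The permutations of $[j]$ make $Y_{k,j}$ homogeneous, and $|Y_{k,k}|=1$. For $j>k$ we have $|Y_{k,j-1}|=\binom{j-1}{k}$ and $|Y_{k,j}|\le\binom jk$. By Lemma 5.1, the inclusions make $Y_{k,k},\dots,Y_{k,n}$ a $\frac1n$-chain.

**Claim 8:** Optimization over $Y_{k,j}$ reduces to one Max-Cut instance on $K_{n+2}$ with positive weights.

*Proof:* Let $L=1+\|w\|_1$, and add $L$ to every weight of $K_n$. Join a new vertex $a$ to all of $[n]$ by edges of weight $nL$, and a new vertex $b$ to all of $[n]$ by edges of weight $2kL$. For $S\subseteq[n]$ with $|S|=i$, the cut defined by $S\cup\{a\}$ now has weight

$$w(\partial S)+L\big(i(n-i)+n(n-i)+2ki\big)=w(\partial S)+L\big(n^2+k^2-(i-k)^2\big).$$

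Let $L'$ exceed the sum of all weights so far. Give the edge $ab$ weight $L'$, and add $L'$ to the edges $av$ with $j<v\le n$.

The cuts defined by $S\cup\{a\}$ with $S\subseteq[j]$ and $|S|=k$ are now heavier than all others. Among themselves they are ordered by $w(\partial S)$. □

Thus a Max-Cut program $P$ yields programs $P_{k,j}$ for all the $Y_{k,j}$. A solution that beats an answer of $P_{k,j}$ gives a cut that beats an answer of $P$. Given $0<\epsilon<1$, we proceed as follows.

```
PROCEDURE COMPLETE GRAPH
  FOR 1 ≤ k ≤ n/2, run TEST with accuracy ε/(4n) on Y_(k,k),...,Y_(k,n).
  REPEAT ⌈6/ε⌉ times:
      Draw a weighting w of K_n.
      IF the empty cut or some P_(k,n)(w) is heavier than P(w),
          report a CONFLICT.
  REJECT if a conflict was reported anywhere, ELSE ACCEPT.
```

Suppose $P$ has error greater than $\epsilon$ on $K_n$. If some $P_{k,n}$ has error greater than $\epsilon/(4n)$, Proposition 3.1 applies. Otherwise, with probability at least $1-\epsilon/8$, a maximum cut is among those compared with $P(w)$. Each repetition then reports a conflict with probability at least $\epsilon/2$, and all of them miss with probability at most $e^{-3}$. This proves

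**Theorem 5.2:** Let the weights of $K_n$ be independent with a common log-concave density. Then COMPLETE GRAPH runs in time polynomial in $n$ and $1/\epsilon$. It always accepts a Max-Cut program that is always right. If a memoryless program errs on $K_n$ with probability greater than $\epsilon$, then with probability at least $0.95$ the procedure rejects it and exhibits a wrong answer. □

Lemma 5.1 applies to other problems as well.

For *cliques* of a given size $k\ge2$, let $X_j$ consist of the edge sets of the $k$-cliques of $K_j$, for $k\le j\le n$. The group is that of all permutations of $[j]$, and $\iota_j$ is the inclusion. Here $|X_{j-1}|/|X_j|=(j-k)/j$.

For *tours*, let $X_j$ consist of the Hamiltonian paths of $K_j$ from $1$ to $j$, for $2\le j\le n$. The group permutes the inner vertices, and $\iota_j$ appends the edge $\{j-1,j\}$. The ratio is $1/(j-2)$. Finally let $X_{n+1}$ consist of the Hamiltonian cycles of $K_n$, with all permutations of $[n]$ acting, and let $\iota_{n+1}$ add the edge $\{1,n\}$. The last ratio is $2/(n-1)$.

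Both sequences are $\frac1n$-chains, and so we have

**Corollary 5.3:** For independent weights with a common log-concave density on complete graphs, Proposition 3.1 applies with $\rho=1/n$ to programs for the heaviest $k$-clique. It also applies to programs for the heaviest Hamiltonian path between two given vertices and, jointly with these, to programs for the heaviest tour. □

Replacing $p(z)$ by $p(-z)$ gives the corresponding minimization problems, among them the Travelling Salesman Problem.

## 6 Remarks

1. Program checking and self-testing go back to Blum and Kannan [2] and to Blum, Luby and Rubinfeld [3]. The plan of testing a program against its own answers on smaller inputs is taken from [3]. There the accumulation of errors is prevented by random self-reducibility. NP-complete problems have no nonadaptive random self-reductions unless the polynomial hierarchy collapses [5]. Proposition 2.2 takes the place of this property. It does not correct the program on individual instances, but it restores the bound on the error at each level.

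2. Mahmoody and Xiao [11] showed that NP has a non-uniform tester. In our setting the natural advice would be the expected weight of a maximum cut of $G$. Corollary 3.3 extracts this number from the untrusted program itself, for any graph given as input. In spin glass computations, identities that correct answers must satisfy are used as convergence criteria, see e.g. [7]. These are necessary conditions. We know of no earlier consistency test for these problems that is proved to imply optimality.

3. The proof of Claim 3 follows the conductance bounds for random walks in convex bodies [4, 9]. We never run such a walk, and could not easily do so, since deciding membership in $N_y$ is essentially the optimality test. The chain $G_0,\dots,G_m$ is a discrete relative of the homotopy suggested in [6, Remark 1].

4. For general graphs, the assumption that $p$ is even will not be easy to remove. Let $p$ be uniform on $[4m-\sqrt3,\,4m+\sqrt3]$. Then every cut of maximum weight has maximum cardinality. An efficient test for all graphs and these densities would therefore give an instance checker for an NP-complete problem. As far as we know, the existence of such a checker is still open (cf. [2, 11]).

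5. Real weights are a convenience. By Lemma 2.1, rounding the weights to multiples of $\sigma$ changes the optimum with probability at most $2m\sigma$. So a program that reads only $O(\log(m/\epsilon))$ binary places of each weight, and solves the rounded instance exactly, stays within the tolerance of Theorem 3.2.

6. Our guarantees concern random instances. They do not certify the answer on an instance chosen by an adversary. Two questions remain. First, is there a similar test for weights $\pm1$, or for unweighted random graphs? There (F2) is not available. Second, are the calls on proper subgraphs needed? A program for $K_n$ that is almost always wrong, and yet almost never causes a conflict in PAIR, would show that STEP cannot simply be omitted. We know of no such program.
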